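# Distributed Circle Criterion Observers under Noise – A Sharp Scaling Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed circle criterion estimator of Wu and Allgöwer feeds measurements and neighboring estimates into monotone nonlinearities of arbitrary slope. We ask how strongly bounded noise on these signals is amplified. We show that strict positive realness yields a linear noise gain which is independent of the scalar nonlinearities. For $N$ estimators and $r$ nonlinearities acting in independent directions, the gain is $O(N^r)$ if the conditioning and margins of the certificate are fixed. Designs on the complete graph reach $N^{r-\varepsilon}$. If the nodes may have different nonlinearities, the gain can reach $2^N$ on a path that satisfies the distributed KYP conditions with uniform margins. Both lower bounds use steep nonlinearities that depend on $N$.

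## 1 Introduction

Circle criterion observers [2] need no Lipschitz bound, because they inject the output error into the argument of a monotone nonlinearity. In the distributed version of Wu and Allgöwer [1], the estimates of the neighbors enter this argument as well. Their performance bound covers process disturbances, while measurements and messages are exact. Sensor noise or quantization would pass through a function such as $\sqrt[3]{\cdot}$ at every node.

The results on such noise that we know of restrict the nonlinearity or the observer. The robust observer in [3] needs a slope bound. The input-to-state stability criteria in [4], [5] use growth or finite-sector conditions. The recent noise analysis in [6] sets the inner injection to zero.

In this paper, we remove these restrictions and determine how the worst-case gain scales with the network. It can be exponential in $N$ for the interconnected systems covered by the distributed KYP-Lemma of [1]. Estimators, however, all copy the same $r$ nonlinearities. Our main result is that, for uniformly conditioned certificates, this reduces the growth to a power of $N$ whose sharp exponent is $r$.

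The closest earlier results lie outside observer theory. Relaxed projections onto finitely many affine subspaces stay bounded [7], [8], and normal reflection in a polyhedron is Lipschitz [9], [10]. Theorem 1 adapts a Lyapunov function from the latter theory, going back to Lovicar (see [10]), and equips it with determinant weights. Lemma 1 borrows the interior-point argument for sweeping processes [11], and Lemma 2 uses a comparison of Brezis–Ekeland type [12]. Repetition of nonlinearities is exploited through multipliers in [13].

Section 2 states the problem, and Section 3 shows where the quadratic argument stops. Section 4 gives a bound for general networks. Section 5 treats the estimators, and Section 6 constructs the worst cases.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\langle a,b\rangle_P=a^\top Pb$, and $|\cdot|_P$ for the associated norm. The all-ones vector is $\mathbf 1$, the $k$-th unit vector is $\iota_k$, and $v^\pm=\max(\pm v,0)$ entrywise. The communication graph is undirected, and $\mathcal N_k$ is the neighborhood of node $k$.

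### 2.1 System model

We take the plant of [1] with noisy outputs,

$$\dot x=Ax+B_\phi\phi(Hx)+B_\theta\theta(\tilde Hx)+g_0(t)+B_ww,\qquad y_k=C_kx+\nu_k. \tag{1}$$

Here $\phi$ consists of $r$ nondecreasing scalar functions acting componentwise, $\theta$ is globally Lipschitz, and $g_0$ is known. Node $k$ receives $\hat x_j+\mu_{kj}$ from neighbor $j$ and runs

$$\begin{aligned}
\dot{\hat x}_k&=A\hat x_k+B_\phi\phi(v_k)+B_\theta\theta(\tilde H\hat x_k)+g_0+L_k(y_k-C_k\hat x_k)+\sum_{j\in\mathcal N_k}K_{kj}(\hat x_j+\mu_{kj}-\hat x_k),\\
v_k&=H\hat x_k+\tilde L_k(y_k-C_k\hat x_k)+\sum_{j\in\mathcal N_k}\tilde K_{kj}(\hat x_j+\mu_{kj}-\hat x_k).
\end{aligned}\tag{2}$$

The stacked errors $e_k=x-\hat x_k$ satisfy

$$\dot e=\mathcal A(t,e)-Bu+f,\qquad z=Ee, \tag{3}$$

where $\mathcal A$ collects the linear terms and the increments of $\theta$, and

$$\begin{gathered}
B=-I_N\otimes B_\phi,\qquad E_{kk}=H-\tilde L_kC_k-\sum_j\tilde K_{kj},\qquad E_{kj}=\tilde K_{kj},\\
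u_k=\phi(Hx)-\phi(Hx-z_k-d_k),\\
d_k=-\tilde L_k\nu_k-\sum_j\tilde K_{kj}\mu_{kj},\qquad f_k=B_ww-L_k\nu_k-\sum_jK_{kj}\mu_{kj}.
\end{gathered}$$

We call each scalar pair $(u_i,z_i)$ a *port*. The $N$ ports that belong to the same component of $\phi$ form a *channel*. Two properties hold:

- **(S)** Every port satisfies $u_i(z_i+d_i)\ge0$.
- **(R)** For each time and channel, there is one nondecreasing function $\psi$ with $\psi(0)=0$ such that $u_i=\psi(z_i+d_i)$ for all ports of that channel.

We also consider general systems (3) which only satisfy (S). All bounds apply to every absolutely continuous solution with locally integrable $u$, on its interval of existence.

### 2.2 Certificates

**Assumption 1:** There are $P>0$ and $\alpha,\Lambda>0$ such that

$$PB=E^\top,\qquad \langle e,\mathcal A(t,e)\rangle_P\le-\alpha|e|_P^2\quad\text{for all }t,e,$$

and $\mathcal A(t,\cdot)$ vanishes at $0$ and is $\Lambda$-Lipschitz in $|\cdot|_P$. No column of $B$ is zero.

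The design in [1, Theorem 3] provides such a $P$. Note that $\Lambda\ge\alpha$. We put $\Gamma=B^\top PB$ and assume $|f(t)|_P\le\bar f$.

For $\mathcal A(t,e)=\tilde Ae$ and block-diagonal $B$, the distributed KYP-Lemma [1, Theorem 2] uses a symmetric $P$ with diagonal blocks $P_k>0$ and off-diagonal blocks $P_{kj}$ on the edges. It requires $PB=E^\top$ and, for some $\epsilon,\pi_k>0$ and all $k$ and $e$,

$$2(Pe)_k^\top(\tilde Ae)_k+|\mathcal N_k|\pi_ke_k^\top P_ke_k+\epsilon|e_k|^2\le\sum_{j\in\mathcal N_k}\pi_je_j^\top P_je_j, \tag{4}$$

$$\sum_{j\in\mathcal N_k}\|P_k^{-1}P_{kj}\|\le\vartheta<1. \tag{5}$$

### 2.3 Problem statement

**Problem 1 (Noise gain):** Under Assumption 1, bound the error linearly in the amplitude of $d$, uniformly over the nonlinearities, and determine how this bound must grow with $N$.

## 3 The quadratic approach

Let $f=0$. If all slopes are at most $\sigma$, then $z^\top u\ge|u|^2/\sigma-|d||u|\ge-\sigma|d|^2/4$. The function $|e|_P^2$ then gives the asymptotic gain $\sqrt{\sigma/(4\alpha)}$, which is useless for unbounded slopes.

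The sector inequality used in [1] sums over the ports of a node, and it cannot close this gap. To see this, identify $\mathbb R^2$ with $\mathbb C$ and consider

$$\dot e=-e-u,\qquad z=e,\qquad u=\mathrm i\sigma(z+d).$$

Assumption 1 holds with $P=I$, and $u$ is orthogonal to $z+d$. Yet $d=\exp(-\mathrm i\sigma t)$ and $e(0)=0$ give $|e(t)|=\sigma(1-\exp(-t))$. A uniform bound must therefore use (S) port by port.

## 4 A circle criterion with noise

Let $D$ be the smallest nonzero principal minor of the matrix $(\Gamma_{ij}/\sqrt{\Gamma_{ii}\Gamma_{jj}})$. If $B$ has full column rank, $D$ is the determinant of this matrix.

**Theorem 1 (Uniform noise gain).** *Let Assumption 1 and (S) hold, and let $|d_i(t)|\le\delta_i$ for every port. Then*

$$|e(t)|_P\le\exp(-\alpha t)|e(0)|_P+\Big(1+\frac\Lambda\alpha\Big)\rho+\frac{\bar f}\alpha \tag{6}$$

*with $\rho=D^{-1/2}\sum_i\delta_i/\sqrt{\Gamma_{ii}}$.*

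**Proof.** Rescale the ports so that the columns $b_i$ of $B$ have $|b_i|_P=1$. We have $z_i=\langle b_i,e\rangle_P$. By a limit argument we may assume $|d_i|<\delta_i$.

For a set $S$ of linearly independent columns, let $p_S$ be the component of $e$ that is $P$-orthogonal to their span. Define

$$\rho_S=\frac{\sum_{i\in S}\delta_i}{\sqrt{\det\Gamma_{SS}}},\qquad V(e)=\max_S\big(|p_S|_P^2+\rho_S^2\big),$$

with $\rho_\emptyset=0$. Then $V>0$ and $|e|_P^2\le V\le|e|_P^2+\rho^2$. Let $S$ be a maximizer and $p=p_S$. Comparison with the empty set gives $|e-p|_P\le\rho_S$.

We claim that $\langle b_i,p\rangle_P\,u_i\ge0$ for all $i$. This is clear if $b_i$ lies in the span of $S$. Otherwise, let $c\in(0,1]$ be its distance from the span, and put $S'=S\cup\{i\}$. Since $\det\Gamma_{S'S'}=c^2\det\Gamma_{SS}$ and $\det\Gamma_{SS}\le1$, we have $c\rho_{S'}\ge\rho_S+\delta_i$. Maximality of $S$ yields

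$$\langle b_i,p\rangle_P^2=c^2\big(|p_S|_P^2-|p_{S'}|_P^2\big)\ge(\rho_S+\delta_i)^2-c^2\rho_S^2\ge\big(\sqrt{1-c^2}\,\rho_S+\delta_i\big)^2.$$

Moreover, $|\langle b_i,e-p\rangle_P|\le\sqrt{1-c^2}\,\rho_S$. Hence $z_i+d_i$ has the strict sign of $\langle b_i,p\rangle_P$, and (S) proves the claim.

At almost every time, $\dot V$ is the derivative of a maximizing term. Therefore

$$\tfrac12\dot V=\langle p,\dot e\rangle_P\le-\alpha|p|_P^2+|p|_P(\Lambda\rho+\bar f). \tag{7}$$

As $|p|_P^2=V-\rho_S^2\ge V-\rho\sqrt V$, we obtain $\frac d{dt}\sqrt V\le-\alpha\sqrt V+(\alpha+\Lambda)\rho+\bar f$. Integration gives (6). ∎

It follows that the equality constraints in [1] need only be met approximately. Indeed, an error in $E$ produces a noise term proportional to $e$.

**Corollary 1.** *Let Assumption 1 and (S) hold with $f=0$ and $|d_i|\le\eta_i|e|_P$. If $q=(1+\Lambda/\alpha)D^{-1/2}\sum_i\eta_i/\sqrt{\Gamma_{ii}}<1$, then $e$ decays exponentially.*

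**Proof.** Applying (6) on compact intervals shows that $m(s)=\sup_{t\ge s}|e(t)|_P\le|e(s)|_P/(1-q)$. A second application gives $m(s+T)\le(\exp(-\alpha T)+q)\,m(s)$. Now choose $T$ large. ∎

The dominance condition (5) serves in [1] only to ensure $P>0$. With a single port per node, it also removes the determinant.

**Corollary 2.** *In Theorem 1, let $B$ be block-diagonal with one column per node, and let (5) hold. Then (6) holds with $\rho=\frac{\sqrt2}{1-\vartheta}\big(\sum_k\delta_k^2/\Gamma_{kk}\big)^{1/2}$.*

**Proof.** Normalize as before, and let $\Omega$ contain the absolute values of the entries of $\Gamma-I$. With $r_{kj}=\|P_k^{-1}P_{kj}\|$, we have

$$\Omega_{kj}^2\le\|P_k^{-1/2}P_{kj}P_j^{-1/2}\|_2^2\le r_{kj}r_{jk}\qquad(k\ne j),$$

because the middle term is the spectral radius of $P_k^{-1}P_{kj}P_j^{-1}P_{jk}$. Thus $|v^\top\Omega v|\le\sum_{k\ne j}r_{kj}v_k^2\le\vartheta|v|^2$ for all $v$.

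Put $h=(I-\Omega)^{-1}(\delta_k)_k$. Let $Bc$ be the $P$-nearest point to $e$ subject to $|c_k|\le h_k$, and let $p=e-Bc$. Then $|Bc|_P\le\rho$. If $\langle b_k,p\rangle_P>0$, optimality forces $c_k=h_k$, so $z_k>h_k-(\Omega h)_k=\delta_k$ and $u_k\ge0$. The negative case is symmetric. Hence (7) holds for the squared distance $V=|p|_P^2$, and (6) follows from $|e|_P\le|p|_P+\rho$. ∎

## 5 Noise gain of the distributed estimator

Even for well-conditioned $\Gamma$, the number $D$ can be exponentially small in $N$. Property (R) permits a polynomial bound.

**Theorem 2 (Polynomial upper bound).** *Let Assumption 1 and (R) hold with $r$ channels of $N$ ports. Suppose that $\lambda I\le\Gamma\le\kappa\lambda I$ with $\lambda>0$, and that $|d(t)|\le\delta$. Then*

$$|e(t)|_P\le\exp(-\alpha t/2)|e(0)|_P+\frac2\alpha\Big(\bar f+c(r,\kappa)\,\frac{\Lambda}{\sqrt\lambda}\,N^r\delta\Big),$$

*where $c(r,\kappa)$ depends only on $r$ and $\kappa$.*

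The proof rests on a bound for the energy that the noise can supply through the ports.

**Lemma 1.** *Let $\dot z=g-\Gamma u$ with integrable $g,u$ and $I\le\Gamma\le\kappa I$. Let (R) hold with $|d|\le\delta$ and $\delta>0$. Then there is $c_0=c_0(r,\kappa)$ such that, on every time interval,*

$$-\int z^\top u\le\rho\Big(\rho+\int|g|\Big),\qquad\rho=c_0N^r\delta.$$

**Proof.** We call the left side the *work* and use induction on $r$, the case $r=0$ being trivial. Let $c\ge1$ be a valid constant for all smaller numbers of channels. Define the scales

$$R_j=c\,\delta\,(\Theta\sqrt N)^j,\qquad j=0,\dots,2r,\qquad R=2\sqrt r\,R_{2r},$$

where $\Theta\ge1$ is chosen below. The constants $c_1,c_2,\dots$ depend only on $r$ and $\kappa$, and not on $\Theta$.

*Step 1: A gap between scales.* Let $|z(t_0)|\ge R$, and let $z^i,u^i$ denote the restrictions to channel $i$. Each channel has two *halves* $(i,\pm)$, of sizes $|z^i(t_0)^\pm|$. Order these sizes as $n_1\le\dots\le n_{2r}$. Since $n_{2r}>R_{2r}$, there is a least $j<2r$ with $n_{j+1}>R_{j+1}$. Thus $j$ halves are *small*, of size at most $R_j$, and the others are *large*, of size above $R_{j+1}$.

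Let $S$ be the set of channels with two small halves, and $W$ the set with exactly one. Assign the input $\pm(u^i)^\pm$ to the half $(i,\pm)$. This splits $u=u_S+u_W+u_L$ into the inputs of $S$, of the small halves in $W$, and of the large halves. Put $\rho_S=cN^{|S|}\delta$. Since $j=2|S|+|W|$,

$$\delta\le\rho_S\le R_j,\qquad\text{and}\qquad\sqrt N\rho_S\le R_j\ \text{ if }W\ne\emptyset. \tag{8}$$

Define

$$F(t)=\int_{t_0}^t(|g|+\kappa|u_L|),\qquad Y(t)=\int_{t_0}^t|u_W|.$$

We keep the splitting fixed until $F=R_j$, and call this time interval an *excursion*. As $|S|<r$, the induction hypothesis applies to the rows in $S$, with the other inputs counted as forcing:

$$-\int_{t_0}^tz^\top u_S\le\rho_S(\rho_S+F+\kappa Y). \tag{9}$$

*Step 2: The small halves.* Put $h=3\kappa\rho_S$. Obtain $z^*$ from $z(t_0)$ by deleting all small halves. Then, in each channel of $W$, subtract $h\mathbf 1$ if the positive half is small, and add $h\mathbf 1$ otherwise. By (8), $|z(t_0)-z^*|\le c_1R_j$.

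At a port where $u_W>0$ we have $z\ge-\delta$ and $z^*\le-h$. The case $u_W<0$ is symmetric. Hence $(z-z^*)^\top u_W\ge(h-\delta)|u_W|$.

Let $X$ be the maximum of $|z-z^*|$ on the excursion. Integrate the derivative of $\frac12(z-z^*)^\top\Gamma^{-1}(z-z^*)$, and use (9) together with $z^*=0$ on $S$. Since $h-\delta-\kappa\rho_S\ge\kappa\rho_S$, this gives

$$\frac{|z-z^*|^2}{2\kappa}+\kappa\rho_SY\le\tfrac12c_1^2R_j^2+2R_j^2+XR_j.$$

Consequently $X\le c_2R_j$ and $\kappa\rho_SY\le c_2R_j^2$. With (9) and $z^\top u_W\ge-\delta|u_W|$, we obtain

$$-\int_{t_0}^tz^\top(u_S+u_W)\le c_3R_j^2.$$

*Step 3: The large halves.* Let $\tilde z=z+d$. If $\Theta\ge2(c_1+c_2+1)$, every large half satisfies $|(\tilde z^i)^\pm|\ge R_{j+1}/2$ throughout the excursion.

By (R), the nonnegative vectors $a=(\tilde z^i)^\pm$ and $b=(u^i)^\pm$ are similarly ordered. Chebyshev's sum inequality gives

$$a^\top b\ge\Big(\sum_ka_k^2b_k^2\Big)^{1/2}\ge\frac{|a||b|}{\sqrt N}.$$

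Thus $z^\top u_L\ge(\Theta/2-1)R_j|u_L|$. Fix $\Theta$ so that also $\Theta/2-1\ge\kappa c_3$. Then

$$-\int_{t_0}^tz^\top u\le c_3R_j\Big(R_j-F(t)+\int_{t_0}^t|g|\Big). \tag{10}$$

In particular, the work on a completed excursion is at most $c_3R\int|g|$.

*Step 4: Concatenation.* Write $|z|_*^2=z^\top\Gamma^{-1}z$, so that $|z|_*\le|z|\le\sqrt\kappa|z|_*$. Pass through the given interval as follows. If $|z|_*\ge R$, run an excursion. Otherwise, wait until $|z|_*=R$. There are finitely many phases, because each completed excursion uses at least $R_0$ of $\int(|g|+\kappa|u|)$.

Merge each waiting phase with the preceding excursion, if there is one. On a merged interval we have $|z|\le c_4R$, and $|z|_*$ ends no higher than it starts. The identity

$$-z^\top u=\tfrac12\tfrac d{dt}|z|_*^2-z^\top\Gamma^{-1}g$$

bounds the work there by $c_4R\int|g|$. An initial waiting phase costs at most $R^2/2$ extra. By (10), a final incomplete excursion costs at most $c_3R^2$ extra.

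The total work is therefore at most $c_5R(R+\int|g|)$. Since $R=2\sqrt r\,c\,\Theta^{2r}N^r\delta$, the induction is complete. ∎

**Proof of Theorem 2.** Dividing $B,E,z,d$ by $\sqrt\lambda$ and multiplying $u$ by $\sqrt\lambda$ reduces the claim to $\lambda=1$. We may assume $\delta>0$. Lemma 1 applies with $g=E(\mathcal A+f)$, and $|g|\le\sqrt\kappa(\Lambda|e|_P+\bar f)$.

The function $\mathcal W(t)=\int_0^t(-z^\top u-\rho|g|)$ satisfies $\mathcal W(t)-\mathcal W(s)\le\rho^2$ for $s\le t$. Integration by parts gives

$$\int_0^t\exp(-\alpha(t-s))\,\dot{\mathcal W}(s)\,ds\le\rho^2.$$

Put $\Xi=(\bar f+\sqrt\kappa\Lambda\rho)/\alpha\ge\rho$. Then

$$\tfrac d{dt}|e|_P^2\le-2\alpha|e|_P^2+2\alpha\Xi|e|_P+2\sqrt\kappa\rho\bar f+2\dot{\mathcal W}\le-\alpha|e|_P^2+2\alpha\Xi^2+2\dot{\mathcal W}.$$

Hence $|e(t)|_P^2\le\exp(-\alpha t)|e(0)|_P^2+4\Xi^2$. ∎

## 6 Worst-case examples

### 6.1 Lower bounds

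The first result shows that the exponent in Theorem 2 is optimal. The second shows that (R) is indispensable.

**Theorem 3 (Sharpness of the exponent).** *Let $r\ge1$ and $\varepsilon>0$. For all sufficiently large $N$, there are a plant (1) with $r$ states and $r$ Lipschitz nondecreasing nonlinearities, and estimators (2) on the complete graph, with the following properties.*

1. *Assumption 1 holds with $\alpha=\Lambda=1$ and $\frac12I\le P=\Gamma\le2I$.*
2. *There is measurement noise with $\|\nu(t)\|_\infty\le1$ and $|d(t)|\le1$, affecting one node at a time, for which $f=0$, $e(0)=0$ and $|e(T)|_P\ge N^{r-\varepsilon}$ at some time $T$.*

**Theorem 4 (Exponential amplification).** *Let $m\ge1024$ be a power of four. For every $N$, there is a path of $N$ subsystems with $m$ states and $m$ ports each, and with time-invariant Lipschitz nondecreasing nonlinearities, such that the following hold.*

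1. *Property (S) and Assumption 1 hold with $\alpha=\Lambda=1$ and $\frac12I\le P=\Gamma\le2I$. Conditions (4) and (5) hold with $\epsilon=\pi_k=\frac12$ and $\vartheta=16/\sqrt m$.*
2. *There is noise with $|d(t)|\le1$, acting on the first subsystem only, for which $f=0$, $e(0)=0$ and $|e(T)|_P\ge2^N$ at some time $T$.*

### 6.2 A passive amplifier

Both examples use the same mechanism. Pulses charge about $m/2$ ports, one after the other. A Hadamard matrix focuses the stored pattern into a single pulse, higher by a factor of order $\sqrt m$, which charges the next layer. Layers with the same nonlinearity discharge at the same speed, and this limits how many ports the next layer can keep charged.

Fix $\beta\in(0,\frac14]$, powers of four $m_1,\dots,m_J$ with $\beta\sqrt{m_j}\ge4$, and speeds $s_1\ge\dots\ge s_J>0$. Define

$$G_j=\frac{\sqrt{m_{j-1}}\,s_{j-1}}{m_js_j},\qquad\epsilon_J=\frac1{1000J},\qquad\epsilon_{j-1}=\frac{\beta\epsilon_j}{4G_j},$$

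and assume

$$G_j\ge\frac{768\ln(2m_j)}{\beta\epsilon_j^2},\qquad j=2,\dots,J. \tag{11}$$

Let $U_m$ be the Kronecker power of $\frac12\mathbf 1\mathbf 1^\top-I_4$ of size $m$. It is symmetric and orthogonal, has entries $\pm m^{-1/2}$, and fixes $\mathbf 1$. With $\bar m=\max_jm_j$, put

$$M_j=\beta\,I_{\bar m/m_j}\otimes\Big(\frac{1+\epsilon_j}{m_j+\sqrt{m_j}}\mathbf 1\mathbf 1^\top-U_{m_j}\Big).$$

Then $M_j$ is symmetric, $\|M_j\|_2\le\beta$, and its entries are at most $2\beta/\sqrt{m_j}$ in modulus.

In this subsection, $e_1,\dots,e_J\in\mathbb R^{\bar m}$ denote the *layers* of $e$, and $e_{J+1}=0$. Define $P$ by

$$|e|_P^2=\sum_j|\xi_j|^2,\qquad\xi_j=e_j+M_je_{j+1}.$$

Then $(1-\beta)^2I\le P\le(1+\beta)^2I$ and $(Pe)_j=\xi_j+M_{j-1}\xi_{j-1}$, where the last term is absent for $j=1$. Consider

$$\dot e_j=-e_j-\psi_j\big((Pe)_j+d_j\big),\qquad\psi_j(v)=s_j\min(v/\eta,1), \tag{12}$$

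with $\psi_j$ applied entrywise.

**Lemma 2.** *Multiply all speeds by a sufficiently large common factor, and then take $\eta>0$ sufficiently small. There is continuous noise on layer 1, with at most one nonzero entry at a time and $|d|\le1$, such that the solution of (12) with $e(0)=0$ satisfies*

$$|e(T)|_P\ge\prod_{j=1}^J\frac{\beta\sqrt{m_j}}4\quad\text{for some }T.$$

**Proof.** Put $R_1=1$, $R_{j+1}=\beta\sqrt{m_j}R_j/4$ and $T=R_J/s_J$. The common factor changes neither $P$ nor (11), so we may assume $T\le1/(200J)$.

We construct an approximate solution $e^*$ on $[0,T]$, from layer $J$ down to layer 1. Together with $e_j^*$ we construct the pulse signal $\gamma_j$ that layer $j$ requires. The hypothesis before constructing layer $j$ is:

- **(H1)** $e^*_{j+1}$ and $\gamma_{j+1}$ are continuous, vanish at $0$, and are affine on the cells of a uniform grid of step at least $R_j/s_j$.
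- **(H2)** On each cell, at most one entry of $\gamma_{j+1}$ is nonzero, and it lies in $[0,R_{j+1}]$.
- **(H3)** $\|\dot e^*_{j+1}\|_1\le\sqrt{m_j}\,s_j/4$.

For $j=J$, this holds with $e^*_{J+1}=0$ and $\gamma_{J+1}=R_{J+1}(t/T)\iota_1$. In Steps 1–3 we drop the index $j$ from $m,s,\epsilon,R,M$.

*Step 1: The pattern.* For an index $k$, let $\mathbf 1_k$ be the indicator of its diagonal block in $M$. Let $\chi_k$ equal $\frac12(\mathbf 1+\sqrt m\,U_m\iota_k)$ on this block and zero elsewhere. This is a 0–1 vector with $m'=(m+\sqrt m)/2$ ones, and

$$M\chi_k=\tfrac\beta2\big(\epsilon\mathbf 1_k-\sqrt m\,\iota_k\big). \tag{13}$$

Define

$$\bar\xi=\frac2{\beta\sqrt m}\sum_k\gamma_{j+1,k}\,\chi_k,\qquad\bar\omega=s\mathbf 1+\dot{\bar\xi}-M\dot e^*_{j+1}.$$

On each cell, $\bar\xi=a(t)\chi_k$ for a single $k$, with $0\le a\le R/2$ and $|\dot a|\le s/2$. The vector $\bar\omega$ is constant there, and by (H3) its entries lie in $[0,2s]$.

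*Step 2: Charging one port at a time.* Divide the cells into *periods* of a common length $\tau$ with

$$\frac{\epsilon^2R}{64\ln(2m)}\le s\tau\le\frac{\epsilon^2R}{32\ln(2m)}.$$

Call a period *active* if $a\ge\epsilon R/2$ throughout it. On the other periods we have $a\le\epsilon R$, and we set $\omega_j=\bar\omega$.

Split an active period into $m'$ equal slots and assign them to the ports in the support of $\chi_k$. For such a port $l$, let $\omega_{j,l}=3m'\bar\omega_l$ on the middle third of its slot, and $\omega_{j,l}=0$ on the rest of the period. For all other ports, keep $\omega_{j,l}=\bar\omega_l$. The function $\Delta(t)=\int_0^t(\omega_j-\bar\omega)$ vanishes at the ends of all periods, and $\|\Delta\|_\infty\le2s\tau$.

The slots can be assigned so that

$$\|M\Delta\|_\infty\le8\beta s\tau\ln(2m)\le\beta\epsilon^2R/4. \tag{14}$$

To see this, we use Hoeffding's inequality [14]. A sum of $h$ draws without replacement, from numbers in an interval of length $b$, deviates from its mean by at least $v$ with probability at most $2\exp(-2v^2/(hb^2))$.

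Assign the slots uniformly at random. At the end of a slot, each entry of $M\Delta$ in the block is such a deviation, with $h\le m$ and $b=8\beta s\tau/\sqrt m$. For $v=8\beta s\tau\sqrt{\ln(2m)}$, each of the at most $m^2$ bad events has probability at most $1/(2m^2)$. Some assignment therefore avoids them all. Within a slot, $\Delta$ changes by at most $4s\tau$ in $\|\cdot\|_1$, so each entry of $M\Delta$ changes by at most $8\beta s\tau/\sqrt m$. This proves (14).

*Step 3: The new layer.* Put $\xi_j^*=\bar\xi+\Delta$ and $e_j^*=\xi_j^*-Me^*_{j+1}$. Then

$$\dot e_j^*=\omega_j-s\mathbf 1,\qquad\omega_j\ge0,\qquad0\le\xi_j^*\le R\mathbf 1.$$

Let $\gamma_j=0$ on inactive periods. In the slot of port $l$, let $\gamma_j$ equal $\xi^*_{j,l}\iota_l$ on the middle third, vanish at both ends, and be affine on the outer thirds.

Now (H2) holds for the next layer. The new grid has step

$$\frac\tau{3m'}\ge\frac{\epsilon^2R}{192\,ms\ln(2m)},$$

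and

$$\|\dot e_j^*\|_1\le\|\dot{\bar\xi}\|_1+\|M\dot e_{j+1}^*\|_1+\|\omega_j-\bar\omega\|_1\le\tfrac12ms+\tfrac12ms+8ms.$$

For $j\ge2$, these two estimates and (11) give (H1) and (H3).

By construction, $\xi_j^*-\gamma_j\ge0$. The product $(\xi_j^*-\gamma_j)^\top\omega_j$ vanishes on active periods and is at most $2\epsilon msR$ otherwise. By (13) and (14), the vector

$$\zeta_{j+1}=M\xi_j^*+\gamma_{j+1}=\tfrac\beta2\epsilon a\mathbf 1_k+M\Delta$$

is supported on one block and has entries in $[0,\epsilon R/2]$. For $j<J$, it follows that

$$\zeta_{j+1}^\top\omega_{j+1}\le\tfrac12\epsilon R\big(ms_{j+1}+\|\dot e_{j+1}^*\|_1\big)\le\epsilon msR.$$

*Step 4: Comparison with the solution.* Choose the noise $d_1=-\gamma_1$, and put $\zeta_1=0$. The layers of $\tilde z^*=Pe^*+d$ are $\xi_j^*-\gamma_j+\zeta_j\ge0$.

Let $Q=\sqrt{m_J}R_J$. By the definition of $\epsilon_j$, the product $\epsilon_jm_js_jR_j$ is independent of $j$. Hence

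$$\int_0^T\tilde z^{*\top}\omega\le3TJ\epsilon_Jm_Js_JR_J=\frac{3Q^2}{1000}.$$

Since $m_jR_j^2$ is nondecreasing in $j$, we also have $|e^*|_P^2\le JQ^2$.

For the true solution, put $\tilde z=Pe+d$ and $\omega_j'=s_j(\mathbf 1-\tilde z_j/\eta)^+$. Then $\dot e_j=-e_j+\omega_j'-s_j\mathbf 1$. Using $\tilde z^{*\top}\omega'\ge0$, we obtain

$$\tfrac12\tfrac d{dt}|e-e^*|_P^2=-\langle e-e^*,e\rangle_P+(\tilde z-\tilde z^*)^\top(\omega'-\omega)\le\tfrac14|e^*|_P^2+\tilde z^{*\top}\omega+\tilde z^\top(\omega'-\omega).$$

Consider the last term at a port with speed $s$. It is nonpositive if $\omega'=0$. Otherwise it equals $\frac\eta s(s-\omega')(\omega'-\omega)\le\frac\eta{4s}(s-\omega)^2$. As $\omega$ is bounded and independent of $\eta$,

$$\tfrac12|e(T)-e^*(T)|_P^2\le\Big(\frac1{800}+\frac3{1000}\Big)Q^2+O(\eta)\le\frac{Q^2}{200}$$

for small $\eta$. Finally, $\xi_J^*(T)=\frac12R_J\chi_1$ gives $|e^*(T)|_P\ge Q/\sqrt8$. Therefore $|e(T)|_P\ge Q/4\ge R_{J+1}$. ∎

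### 6.3 Choice of the parameters

**Proof of Theorem 4.** Take $J=N$, $m_j=m$ and $\beta=8/\sqrt m$. Choose $s_{J-1},\dots,s_1$ successively so large that (11) holds, and let each layer be one subsystem. Then (12) has $\tilde A=-I$, $B=I$ and $E=P$, with $P_k\ge I$ and $\|P_{kj}\|_2\le\beta$. This gives (5) with $\vartheta=2\beta$.

For $\epsilon=\pi_k=\frac12$, the left side of (4) minus the right side is at most

$$-\tfrac12|e_k|^2+\sum_{j\in\mathcal N_k}\big(2\beta|e_k||e_j|-\tfrac12|e_j|^2\big)\le\big(4\beta^2-\tfrac12\big)|e_k|^2\le0.$$

Lemma 2 gives the gain $2^N$. ∎

**Proof of Theorem 3.** Fix $\ell\ge1$, $\beta=\frac14$ and $J=r\ell$. Divide the layers into $r$ consecutive groups of $\ell$ layers. Let $m_0$ be a large power of four, and start with $m_J=m_0$ and $s_J=1$. Going downward, let $G_j$ be the least power of two that satisfies (11), and realize it as follows:

- Within a group, put $s_{j-1}=s_j$ and $m_{j-1}=(G_jm_j)^2$.
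- On entering a new group, put $m_{j-1}=m_0$ and $s_{j-1}=G_jm_js_j/\sqrt{m_0}$.

By downward induction, all $G_j$ and $1/\epsilon_j$ are bounded by fixed powers of $\ln m_0$ as $m_0\to\infty$. The numbers $m_j$ in each group are therefore $m_0^{2^l+o(1)}$, and at least $m_0^{2^l}$, for $l=0,\dots,\ell-1$.

Given a large $N$, take the largest power of four with $m_0^{(2^\ell+1)/2}\le N$. Each group then has $\ell\bar m\le N$ ports, and Lemma 2 gives

$$|e(T)|_P\ge16^{-J}m_0^{r(2^\ell-1)/2}\ge c\,N^{r(2^\ell-1)/(2^\ell+1)}$$

with $c=c(r,\ell)>0$. Choosing first $\ell$ and then $N$ large makes this exceed $N^{r-\varepsilon}$.

It remains to realize (12) as an estimation error. Fill each group up to $N$ ports by decoupled ports on which $P$ is the identity, and give each node one port from every group. All layers of group $i$ have the same function $\psi^{(i)}$. Put $\phi_i(v)=-\psi^{(i)}(-v)$ and take the plant

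$$\dot x=-x-\phi(3x),\qquad y_k=x+\nu_k,\qquad x(0)=0.$$

Now partition $P$ by nodes, let $\Sigma_k=\sum_{j=1}^NP_{kj}$ be its block row sums, and choose

$$L_k=0,\qquad K_{kj}=0,\qquad\tilde K_{kj}=P_{kj}\ \ (j\ne k),\qquad\tilde L_k=3I-\Sigma_k.$$

Then $x\equiv0$, $B=I$, $E=P$ and $f=0$, and the error obeys (12).

Each $M_j$ has constant row sums of modulus at most $\beta$. Hence $\|\Sigma_k\|_\infty\le(1+\beta)^2<2$ and $\|\tilde L_k^{-1}\|_\infty\le1$. The measurement noise $\nu_k=-\tilde L_k^{-1}d_k$ thus has the required properties. ∎

**Remark 1.** In Theorem 4 we have $\det P=1$ and $P_{ii}\le1+\beta^2$, so $D\ge\exp(-64N)$. The gain is therefore at least $D^{-1/93}$, and at most $2m\exp(32N)$ by Theorem 1. A power of $D$ is unavoidable in Theorem 1, even for arbitrarily small $\vartheta$.

**Remark 2.** The slopes in both examples grow with $N$, as they must by Section 3. The examples show what the certificate permits, and do not imply that every estimator for the same plant is bad. Theorem 3 does not impose (5). For $r=1$, a uniform margin in (5) lowers the gain to $O(\sqrt N)$ by Corollary 2.

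## 7 Conclusion

Distributed circle criterion estimators tolerate bounded sensor and communication noise, as well as small violations of their equality constraints, without any slope or growth condition on the monotone nonlinearities. For uniformly conditioned certificates with $B$ of full column rank, the worst-case noise gain has the exact exponent $r$ in the number of estimators. This polynomial behavior is due to the shared nonlinearities, since the distributed KYP conditions alone admit exponential amplification. We have not determined the exponent for estimators on graphs of bounded degree, or under (5) with $r\ge2$.
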